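# Polynomial-time local minimization for large samples of stochastic linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample average approximation (SAA) of the expected residual of a stochastic linear complementarity problem, formed with the min function, is nonsmooth and nonconvex. The smoothing methods used for it reach Clarke stationary points only in the limit. We give a randomized first order method which, for $n$ variables and $N$ scenarios, performs $O(n^2N^4)$ real operations and returns a strongly convex piece of the objective whose minimizer is a strict local minimizer of the SAA problem. It succeeds with probability at least $1-(nL\log N)^C N^{-1/16}$, where $C$ is an absolute constant, so the sample has to be polynomially large. The constant $L$ quantifies three assumptions: bounds on the data, a mean square nonsingularity condition on the matrices, and smoothness of the density of the right hand side. Neither monotonicity nor strict complementarity is required. The method varies the sample during the search and ends at the given one. It hides part of the data of almost degenerate rows until its last stage.

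**Key words.** Stochastic linear complementarity problems, expected residual minimization, sample average approximation, local minimizers, polynomial complexity

**AMS subject classifications.** 90C33, 90C15, 90C26, 68Q25

## 1 Introduction

Let $M(\omega)\in R^{n,n}$ and $q(\omega)\in R^n$ be random. The stochastic linear complementarity problem (SLCP) asks for $x$ with

$$x\ge0,\quad M(\omega)x+q(\omega)\ge0,\quad x^T(M(\omega)x+q(\omega))=0 .$$

One vector rarely serves all $\omega$, and Chen, Fukushima [4] proposed to minimize the expected residual instead, see also [5]. With the min function and independent scenarios $(M^j,q^j)$, $j=1,\dots,N$, its sample average approximation (SAA) is

$$\hat f_N(x)=\frac1N\sum_{j=1}^N\|\min\{x,M^jx+q^j\}\|^2\to\min,\quad x\ge0. \tag{1}$$

Smoothing methods for (1) are given in Zhang, Chen [17] and Li et al. [11]. Krejić, Krklec Jerinkić and Rapajić [10] reduce the observed cost by letting the sample vary and using the full sample at the end. The general guarantee in these works is that accumulation points are Clarke stationary. Such a point need not be a minimizer: $x=1$ is Clarke stationary for $\min\{x,2-x\}^2$ and is a local maximizer. Nor does the guarantee say how much work is needed. Enumerating the pieces of $\hat f_N$ takes of the order of $(nN)^n$ subproblems.

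In this paper we show that a strict local minimizer of (1) can be identified in polynomial time, with high probability, once $N$ is polynomially large. We assume that $M(\omega)$ is bounded, that $q(\omega)$ has a fourth moment and a smooth density, and that a nonsingularity condition holds in mean square. The last condition holds if the mean matrix is a $P$-matrix, and for every mean matrix if the rows of $M(\omega)$ fluctuate in all directions. Nothing is assumed about the minimizers of the expected residual, which may be degenerate or nonisolated. After $O(N^3)$ gradient evaluations the method returns a strongly convex program whose solution is the local minimizer. The accuracy then enters the cost only through its logarithm.

To our knowledge no polynomial bound was known for a local minimizer, or for an exact stationary point, of (1). The bounds of Wang et al. [16] for expected residuals concern approximate stationarity and grow polynomially with the inverse tolerance. For general quadratic programs, local minimization is NP-hard [1] and finding a KKT point is CLS-complete [8]. Positive results for problems of this kind come from smoothed analysis [14]. They include combinatorial local search under a separability condition [9] and several classes of continuous problems [6]. The closest is the theorem of Arthur et al. [2] that Lloyd's method [12] for $k$-means, which is exponential in the worst case [15], is polynomial on perturbed data.

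Like $k$-means, (1) is a sum of minima, and our basic step is Lloyd's minimization of a convex majorant. The difficulty specific to (1) is that the gradient jumps across the kink $x_i=[M^jx+q^j]_i$ by an amount proportional to $x_i$. This amount can be arbitrarily small, and different rows can live on different scales. Hence crossing a kink guarantees no useful decrease.

We treat the kinks in two ways.

- If $x_i$ is not small, a random change of $q^j_i$ near the kink lowers the expected objective to first order. The same effect underlies the isolation lemma of Beier, Vöcking [3]. We let the right hand sides follow a random walk that ends at the given sample, so that such kinks are met only rarely.
- If $x_i$ is small, the row has so little influence that part of its data can be replaced by fresh copies many times at almost no cost. The search sees only the copies until its last stage, so it cannot steer towards the true kinks of that row. This resembles the use of a holdout in adaptive data analysis [7]. It removes all small scales at once.

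Section 2 contains the assumptions and three basic lemmas. The method is stated in Section 3 and analysed in Section 4. The last section lists the limits of the result.

## 2 Preliminaries

The norm $\|\cdot\|$ is the Euclidean or the induced matrix norm, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. By $B(y,r)$ we denote the intersection of $R^n_+$ with the closed ball of radius $r$ around $y$. We take $N\ge3$ and assume that for some $L\ge2$ the following hold.

**A 1.** *$\|M(\omega)\|\le L$ almost surely, and $E\|q(\omega)\|^4\le L^4$.*

**A 2.** *$E\|(I-D+DM(\omega))h\|^2\ge\|h\|^2/L^2$ for every $h\in R^n$ and every diagonal matrix $D$ with entries in $\{0,1\}$.*

**A 3.** *Given $M(\omega)$, the vector $q(\omega)$ has a density $p$ with $\|\sqrt{p(\cdot+h)}-\sqrt p\|_{L^2}\le L\|h\|$ for all $h\in R^n$.*

By Jensen's inequality, A2 holds for some $L$ if no principal minor of $E\,M(\omega)$ vanishes. It also holds if the covariance matrix of each row of $M(\omega)$ is at least $L^{-2}I$. Assumption A3 holds if $q(\omega)$ is an arbitrary random vector plus independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\ge1/(2L)$.

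We write $A\lesssim B$ if $A\le(nL\log N)^CB$ for an absolute constant $C$.

Index the $m=nN$ terms of (1) by pairs $k=(i,j)$. Let $a_k^T$ be the $i$-th row of $M^j$, and collect the numbers $q^j_i$ in $\hat q\in R^m$. The matrices stay fixed, while the right hand side will vary. For $q\in R^m$ put

$$u_k(x)=x_i,\qquad w_k(x,q)=a_k^Tx+q_k,\qquad g_k=w_k-u_k,\qquad f(x,q)=\frac1N\sum_k\min\{u_k,w_k\}^2 .$$

Then $\hat f_N=f(\cdot,\hat q)$, the kink of the term $k$ is the set $g_k=0$, and $g_k$ is $(L+1)$-Lipschitz in $x$. For a set $\pi$ of pairs define the convex function

$$f_\pi(x,q)=\frac1N\sum_{k\in\pi}w_k^2+\frac1N\sum_{k\notin\pi}\big(u_k^2+(w_k)_-^2\big).$$

With $\pi(x,q)=\{k:g_k(x,q)<0\}$ we have, for $x\ge0$,

$$f(x,q)\le f_\pi(x,q),\quad\text{with equality if }\pi=\pi(x,q). \tag{2}$$

The gradient of $f_\pi$ in $x$ is Lipschitz with constant $\Gamma=2+\frac2N\sum_k\|a_k\|^2\le4nL^2$.

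The squared Hellinger distance is subadditive over independent factors, and the distance in A3 bounds the total variation distance. So, given the matrices,

$$d_{TV}(\hat q+h,\hat q)\le L\|h\|,\quad h\in R^m. \tag{3}$$

Applied to a half line, (3) shows that $\hat q_k$ lies in a given interval of length $\eta$ with probability at most $L\eta$.

Call the sample *typical* if $\|\hat q\|^2\le2L^2N$ and, for all $h$ and $D$ as in A2,

$$\frac1N\sum_j\|(I-D+DM^j)h\|^2\ge\frac{\|h\|^2}{2L^2}. \tag{4}$$

**Lemma 1.** *Let $\lambda=1/(16nL^6)$.*

*a) The sample is typical with probability at least $1-1/N-2nL^4/\sqrt N$.*

*b) If (4) holds, then $f_\pi(\cdot,q)-\lambda\|\cdot\|^2$ is convex for all $\pi$ and $q$. The minimizer $z=z_\pi(q)$ of $f_\pi(\cdot,q)$ on $R^n_+$ satisfies*

$$\|z\|^2\le\frac{\|q\|^2}{\lambda N},\qquad \|z_{\pi'}(q')-z\|\le\frac1{2\lambda}\|\nabla f_{\pi'}(z,q')-\nabla f_\pi(z,q)\|. \tag{5}$$

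*Proof.* a) The bound on $\hat q$ fails with probability at most $1/N$ by Chebyshev's inequality. For each $i$, the matrix $\frac1N\sum_ja_{(i,j)}a_{(i,j)}^T$ differs from its mean by at most $L^2/\sqrt N$ in expected norm. By Markov's inequality, the sum of these $n$ deviations exceeds $1/(2L^2)$ with probability at most $2nL^4/\sqrt N$. Otherwise A2 gives (4).

b) Let $Q=\frac1N\sum_{k\in\pi}(a_k^Th)^2+\frac1N\sum_{k\notin\pi}u_k(h)^2$, and let $Q_i$ be the contribution of row $i$. It suffices to show that $Q\ge\lambda\|h\|^2$. Put $\alpha=1/(4nL^4)$. If at least $\alpha N$ pairs of row $i$ lie outside $\pi$, set $D_{ii}=0$; then $h_i^2\le Q_i/\alpha$. Otherwise set $D_{ii}=1$; then $\frac1N\sum_j(a_{(i,j)}^Th)^2\le Q_i+\alpha L^2\|h\|^2$. Now (4) gives

$$\frac{\|h\|^2}{2L^2}\le\frac Q\alpha+n\alpha L^2\|h\|^2,$$

that is, $Q\ge\lambda\|h\|^2$.

The first bound in (5) follows from $\lambda\|z\|^2\le f_\pi(0,q)-f_\pi(z,q)\le\|q\|^2/N$. For the second, put $z'=z_{\pi'}(q')$. Strong monotonicity and the optimality conditions at $z$ and $z'$ give

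$$2\lambda\|z-z'\|^2\le(\nabla f_{\pi'}(z,q')-\nabla f_{\pi'}(z',q'))^T(z-z')\le(\nabla f_{\pi'}(z,q')-\nabla f_\pi(z,q))^T(z-z').\qquad\square$$

The next lemma measures the effect of noise near a kink.

**Lemma 2.** *Let $x\ge0$, $q\in R^m$ and $h\sim\mathcal N(0,\sigma^2I)$. Then*

$$E f(x,q+h)\le f(x,q)+n\sigma^2-\frac{\sigma}{7N}\max\{u_k(x):|g_k(x,q)|\le\sigma\},$$

*where the maximum over the empty set is zero.*

*Proof.* We have $\min\{u,w\}^2=w^2-2u(w-u)_+-(w-u)_+^2$. The first terms contribute $m\sigma^2/N=n\sigma^2$. The other two are concave in $w$ when $u\ge0$, so they do not increase in expectation. If $|g_k|\le\sigma$, then

$$E(g_k+h_k)_+-(g_k)_+=E(h_k-|g_k|)_+\ge E(h_k-\sigma)_+>\sigma/14.\qquad\square$$

The last lemma shows that no point is close to many kinks.

**Lemma 3.** *Let $q=\hat q+h$, where $h$ is independent of the sample. With probability at least $1-N^{-200}$,*

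$$\#\{k:|g_k(x,q)|\le\eta\}\lesssim1+N\eta\quad\text{for all }\|x\|\le N^2,\ \eta\ge0. \tag{6}$$

*Proof.* Condition on $h$ and the matrices. For fixed $x$, $\eta$ and row $i$, the count is a sum of $N$ independent indicators with means at most $2L\eta$. By Chernoff's bound it exceeds $4eL\eta N+t$ with probability at most $2^{-t}$.

Take a union bound over the rows, over $\eta\in\{1/N,\dots,(N+2)/N\}$, and over a net of the ball with mesh $1/((L+1)N)$. The net needs at most $(3(L+1)N^3)^n$ points, so $t=Cn\log(LN)$ suffices. Any $x$ and $\eta\le1$ are covered by rounding. The case $\eta>1$ is trivial. □

## 3 The algorithm

The method has four nested loops, called rounds, blocks, stages and steps. All its parameters are powers of $\nu=\lceil N^{1/16}\rceil$, for which $N\le\nu^{16}\le2^{16}N$:

$$\theta=\nu^{-6},\quad\Delta=\nu^{-16},\quad r=\nu^{-17},\quad s=\nu^{-20},\quad\delta=\nu^{-24},$$

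$$T_1=\nu^{17},\quad T_2=\nu^{14},\quad T_3=T_4=\nu^8 .$$

Note that $T_4\delta^2=s^2$ and $T_3s^2=\Delta^2$. All Gaussian vectors below are independent of each other and of the sample.

A stage searches a ball of radius $r$ while the right hand side moves randomly.

**ALGORITHM 1.**

**S0** Input: $y\in R^n_+$, $q^0\in R^m$. Set $x^0=y$ and $t=0$.

**S1** Set $\pi_t=\pi(x^t,q^t)$. Starting from $x^t$, perform $\nu$ projected gradient iterations with step size $1/\Gamma$ for $f_{\pi_t}(\cdot,q^t)$ on $R^n_+$. Call the result $z^t$, and set $I_t=[x^t,z^t]\cap B(y,r)$.

**S2** Draw $\xi^t\sim\mathcal N(0,\delta^2I)$ and set $q^{t+1}=q^t+\xi^t$. Let $x^{t+1}$ minimize $f(\cdot,q^{t+1})$ on the segment $I_t$. Increase $t$ by one, and go to S1 if $t<T_4$.

**S3** Draw $\xi\sim\mathcal N(0,s^2I)$ and set $q^+=q^{T_4}+\xi$. Let $y^+$ minimize $f(\cdot,q^+)$ on $I_0\cup\dots\cup I_{T_4-1}$.

One pass through S1 and S2 is a step. The next algorithm joins the stages. For a set $Z$ of pairs, $\zeta_Z$ denotes $\zeta$ with the components outside $Z$ set to zero.

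**ALGORITHM 2.**

**S0** Input: $b\in R^m$. Set $x=0$ and perform S1 $T_1$ times.

**S1** (Round) Set $c=b$ and perform S2 $T_2$ times.

**S2** (Block) Set $Z=\{k:u_k(x)\le2\theta\}$ and draw $\zeta\sim\mathcal N(0,\Delta^2I)$. Perform S3 $T_3$ times. Then replace $c$ by $c+\zeta$.

**S3** (Stage) Draw $\zeta'\sim\mathcal N(0,\Delta^2I)$. Run Algorithm 1 with $y=x$ and $q^0=c+\zeta_{Z^c}+\zeta'_Z$. Replace $x$ by $y^+$ and $c$ by $c+q^+-q^0$.

The set $Z$ consists of the almost degenerate rows. No stage of a block sees $\zeta_Z$, since each works with its own copy $\zeta'_Z$. The variance added to each component of $c$ is $3\Delta^2$ in a block and $3\nu^{-18}$ in a round.

The main algorithm chooses $b$ so that a randomly selected step works with the given sample.

**ALGORITHM 3.**

**S0** Choose one of the $T_1T_2T_3T_4$ steps uniformly at random, and call it the final step. Draw all Gaussian vectors in advance.

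**S1** In the round of the final step, add up the vectors $\xi^t$ and $\xi$ used before that step, and the vectors $\zeta$ of all blocks up to and including its block. Call the sum $S$.

**S2** Run Algorithm 2 with $b=\hat q-S$. In the stage of the final step use $\zeta$ in place of $\zeta'$.

**S3** Stop at the final step and return $\pi_t$.

By construction $q^t=\hat q$ at the final step. The method does not use $L$.

We count arithmetic operations, comparisons, square roots and random draws at unit cost. There are at most $\nu^{48}=O(N^3)$ gradient evaluations, each of cost $O(n^2N)$. There are at most $2\nu^{47}$ minimizations on a segment. On a segment $f$ is piecewise quadratic with at most $m$ breakpoints, so each of them costs $O(n^2N+m\log m)$. The total is $O(n^2N^4)$.

## 4 Convergence analysis

The analysis has three parts. We first replace Algorithm 3 by a run of Algorithm 2 in which the noise is independent of the input. Then we bound the total decrease that such a run can produce. Finally, we show that a step can fail only through rare events or through events that use up a noticeable share of this decrease.

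Assumptions A1–A3 are in force throughout. We may suppose that $\nu\ge(nL\log N)^{C_0}$ for a large absolute constant $C_0$, since otherwise the probability bound to be proved is trivial.

Put $\hat z^t=z_{\pi_t}(q^t)$. We say that a step *succeeds* if (4) holds and

$$\pi(\hat z^t,q^t)=\pi_t,\qquad|g_k(\hat z^t,q^t)|\ge\delta/2\ \text{ for all }k. \tag{7}$$

The *ideal run* is Algorithm 2 with $b=\hat q$.

**Lemma 4.** *The probability that the final step of Algorithm 3 fails exceeds the probability that a uniformly random step of the ideal run fails by at most $L\sqrt{3m}\,\nu^{-9}\lesssim\nu^{-1}$.*

*Proof.* Fix the final step, the Gaussian vectors and the matrices. Then $S$ is fixed, and by (3) replacing $b=\hat q-S$ by $b=\hat q$ changes the probability of failure by at most $L\|S\|$. Also $E\|S\|\le\sqrt{3m}\,\nu^{-9}$.

With $b=\hat q$, the only remaining difference from the ideal run is the use of $\zeta_Z$ in place of $\zeta'_Z$ in the last stage. The set $Z$ is determined before $\zeta$ is drawn, and $\zeta_Z$ has not been used earlier. So this replacement does not change the distribution of the run up to the final step. □

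From now on we consider the ideal run. We record some of its properties.

A stage moves $x$ by at most $r$. Hence all iterates have norm at most $\nu^{22}\le N^2$, and the movement within a block is at most $T_3r<\theta$. On every ball $B(y,r)$ of a block we therefore have

$$u_k\le3\theta\ \ (k\in Z),\qquad u_k\ge\theta\ \ (k\notin Z). \tag{8}$$

Projected gradient iterations do not increase $f_{\pi_t}$, so (2) and convexity give

$$f(v,q^t)\le f(x^t,q^t),\quad v\in I_t. \tag{9}$$

Let $\ell=\log N$. Each right hand side $q$ that occurs at a fixed place in the run is $\hat q$ plus a Gaussian vector that is independent of the sample. Call the run *regular* if

- (6) holds for all these $q$, and
- every component of each of the vectors $\xi^t,\xi,\zeta,\zeta',q^t-q^0,q-\hat q$ is at most $\ell$ standard deviations in absolute value.

By Lemma 3 and Gaussian tail bounds, the run is irregular with probability at most $N^{-100}$. The values of $f$ that occur have second moments $\lesssim N^6$. So by the Cauchy–Schwarz inequality, irregular runs contribute $\lesssim N^{-40}$ to their expectations, and we omit these contributions below.

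If the sample is typical and the run is regular, then $\|\hat z^t\|\lesssim1$ by (5). Each projected gradient iteration reduces the squared distance to $\hat z^t$ by at least the factor $1-2\lambda/\Gamma$, see [13]. Thus

$$\|z^t-\hat z^t\|\le\nu^{-25}. \tag{10}$$

The iterates are convex combinations of $0$ and the points $z^t$, so they have norm $\lesssim1$.

Write $E'$ and $P'$ for expectation and probability restricted to the event that the sample is typical. This event does not involve the Gaussian vectors. Define the *decrease* of a stage by

$$\mathcal D=f(y,q^0)+2ns^2-f(y^+,q^+).$$

**Lemma 5.** *For a uniformly random stage, $E'\mathcal D\lesssim\nu^{-39}$.*

*Proof.* There are $\nu^{39}$ stages, so we must show that the sum of $E'\mathcal D$ over all of them is $\lesssim1$. Follow the value of $f$ at the current point and the current right hand side. It starts at $f(0,\hat q)\le2L^2$ and is never negative. A stage changes it by $2ns^2-\mathcal D$, and $\nu^{39}\cdot2ns^2\lesssim1$. It suffices to show that each of the other three kinds of change has total expectation $\lesssim1$.

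*Start of a block.* The right hand side receives the increment $\zeta_{Z^c}+\zeta'_Z$, which is $\mathcal N(0,\Delta^2I)$ given the past. By Lemma 2 the expected increase is at most $n\Delta^2$. There are $\nu^{31}$ blocks, and $\nu^{31}n\Delta^2\lesssim1$.

*End of a stage.* Write $q^+=\bar q+\zeta'_Z$. The right hand side changes to $\bar q+\zeta''_Z$. Here $\zeta''$ is the copy drawn for the next stage, or $\zeta''=\zeta$ if the block ends. The increase is $G(y^+)$, where

$$G(v)=f(v,\bar q+\zeta''_Z)-f(v,\bar q+\zeta'_Z).$$

Given the matrices, $Z$, $\bar q$ and the centre $y$ of the stage, the vectors $\zeta'_Z$ and $\zeta''_Z$ are independent and have the same Gaussian distribution. Hence $E'G(y)=0$. Since $y^+\in B(y,r)$, it remains to bound the Lipschitz constant of $G$ on this ball.

Put $\eta=(L+1)r+\ell\Delta$. In a regular run, the pairs $k\in Z$ fall into three classes.

1. If $g_k(y,\bar q)>\eta$, the term equals $u_k^2$ on the ball for both right hand sides, and it cancels in $G$.
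2. If $g_k(y,\bar q)<-\eta$, the term equals $w_k^2$ for both. These pairs contribute the constant vector $\frac2N\sum_k(\zeta''_k-\zeta'_k)a_k$ to $\nabla G$. The class is determined by $y$ and $\bar q$, so the expected norm of this vector is $\lesssim\Delta/\sqrt N\lesssim\nu^{-24}$.
3. By (6) for $q^+$, the number of remaining pairs is $\lesssim1+N(\eta+\ell\Delta)\lesssim1$. By (8) they satisfy $u_k,|w_k|\lesssim\theta$ on the ball. They contribute $\lesssim\theta/N\lesssim\nu^{-22}$ to the Lipschitz constant.

Therefore $E'G(y^+)\lesssim r\nu^{-22}=\nu^{-39}$, as required.

*End of a round.* The right hand side returns from $\hat q+h$ to $\hat q$, where $h\sim\mathcal N(0,3\nu^{-18}I)$ is independent of the sample. The point $x$ depends on $h$, so we need a bound that is uniform in $x$. Separating the terms that cross their kink from those that do not, we get

$$f(x,\hat q)-f(x,\hat q+h)\le-\frac2N\sum_{k\in\pi(x,\hat q)}h_k(a_k^Tx+\hat q_k)+\frac4N\sum_{k:\,|g_k(x,\hat q)|\le|h_k|}(u_k(x)+|h_k|)|h_k| .$$

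In a regular run $\|x\|\lesssim1$ and $|h_k|\lesssim\nu^{-9}$. So by (6) the second term is $\lesssim\nu^{-18}$.

The $m$ affine functions $g_k(\cdot,\hat q)$ have at most $(2m+1)^n$ sign patterns, so there are at most that many sets $\pi(x,\hat q)$. For each of them the first sum is affine in $x$. Given the sample, its $n+1$ coefficients are centred Gaussian variables with standard deviation $\lesssim\nu^{-9}\sqrt N$. The expected maximum of the absolute values of all these coefficients is also $\lesssim\nu^{-9}\sqrt N$.

The expected increase is thus $\lesssim\nu^{-9}/\sqrt N\lesssim\nu^{-17}$, and there are $\nu^{17}$ rounds. □

Put $\kappa=\nu^{-2}$ and $\eta_0=(L+1)r+\ell s+\delta$. For a stage and one of its steps $t$, consider the following events.

- $\mathcal E_1$: $\|z^0-y\|>r/4$.
- $\mathcal E_2$: there are $t'<T_4$, $v\in I_{t'}$ and $k$ with $u_k(v)\ge\kappa$ and $|g_k(v,q^{t'})|\le s$.
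- $\mathcal E_3(t)$: there are $v\in I_t$ and $k$ with $u_k(v)\ge\theta$ and $|g_k(v,q^t)|\le\delta$.
- $\mathcal E_4$: there is $k\in Z$ with $|g_k(y,q^0)|\le\eta_0$.

**Lemma 6.** *For a uniformly random stage and step, each of these four events has $P'\lesssim\nu^{-1}$.*

*Proof.* For the first three events, condition on a typical sample and on the input $(y,q^0)$ of the stage. We show that

$$E\mathcal D\ge\max\Big\{\frac{\lambda r^2}{64}P(\mathcal E_1),\ \frac{\kappa s}{7N}P(\mathcal E_2),\ \frac{\theta\delta}{7N}\sum_{t<T_4}P(\mathcal E_3(t))\Big\}. \tag{35a}$$

Let $U_t=f(x^t,q^t)-nt\delta^2$. On $\mathcal E_3(t)$ let $v$ be a point given by that event, and otherwise let $v=x^t$. This choice does not depend on $\xi^t$, and $f(x^{t+1},q^{t+1})\le f(v,q^{t+1})$. By Lemma 2 and (9),

$$E[U_{t+1}\mid\xi^0,\dots,\xi^{t-1}]\le U_t-\frac{\theta\delta}{7N}1_{\mathcal E_3(t)} .$$

In particular $U_t$ is a supermartingale. Since $x^{T_4}$ is a candidate in S3, Lemma 2 also gives $Ef(y^+,q^+)\le EU_{T_4}+2ns^2$. This proves the third bound in (35a).

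Let $\tau$ be the first index $t'$ at which $\mathcal E_2$ occurs, and let $v$ be a corresponding point. If there is none, put $\tau=T_4$ and $v=x^{T_4}$. Then $\tau$ is a stopping time. Given the past at time $\tau$, the increment $q^+-q^\tau$ is centred Gaussian with variance $2s^2-\tau\delta^2\ge s^2$ in each component. As $v$ is a candidate in S3, Lemma 2 and (9) give

$$Ef(y^+,q^+)\le Ef(v,q^+)\le EU_\tau+2ns^2-\frac{\kappa s}{7N}P(\mathcal E_2).$$

Optional stopping gives $EU_\tau\le U_0$, which proves the second bound.

On $\mathcal E_1$, let $v=y+\beta(z^0-y)\in I_0$ be at distance $r/8$ from $y$, so that $\beta\le1/2$. Strong convexity and $f_{\pi_0}(z^0,q^0)\le f(y,q^0)$ yield

$$f(v,q^0)\le f(y,q^0)-\lambda\beta(1-\beta)\|z^0-y\|^2\le f(y,q^0)-\lambda r^2/64 .$$

Since $v$ is a candidate in S3, Lemma 2 gives the first bound.

Now average (35a) and apply Lemma 5. We obtain

$$P'(\mathcal E_1)\lesssim\nu^{-5},\qquad P'(\mathcal E_2)\lesssim\frac{\nu^{-39}N}{\kappa s}\lesssim\nu^{-1},\qquad P'(\mathcal E_3(t))\lesssim\frac{\nu^{-39}N}{\theta\delta T_4}\lesssim\nu^{-1}.$$

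For $\mathcal E_4$, write $q^0=\bar q+\zeta'_Z$ and let

$$Z_0=\{k\in Z:|g_k(y,\bar q)|\le\eta_0+\ell\Delta\}.$$

In a regular run only pairs of $Z_0$ can cause $\mathcal E_4$, and (6) for $q^0$ gives $|Z_0|\le H$ for a deterministic $H\lesssim1$. The vector $\zeta'$ is independent of the matrices, $y$, $\bar q$ and $Z$. Given these, each $k\in Z_0$ causes $\mathcal E_4$ with probability at most $\eta_0/\Delta$. Hence

$$P'(\mathcal E_4)\le H\eta_0/\Delta+N^{-100}\lesssim\nu^{-1}.\qquad\square$$

**Lemma 7.** *Suppose that the sample is typical, the run is regular, and none of $\mathcal E_1,\mathcal E_2,\mathcal E_3(t),\mathcal E_4$ occurs. Then step $t$ succeeds.*

*Proof.* We first show that the ball does not cut the segment $[x^t,z^t]$. Let $k$ belong to exactly one of $\pi_0$ and $\pi_t$. Since $x^t\in B(y,r)$ and $|q^t_k-q^0_k|\le\ell s$, we have $|g_k(y,q^0)|\le\eta_0$. By (6), the number of such pairs is $\lesssim1$.

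Moreover $u_k(y)\le\kappa+r$. Otherwise $u_k\ge\kappa$ on the ball, and the absence of $\mathcal E_2$ gives $|g_k(\cdot,q^{t'})|>s$ on every $I_{t'}$. The sign of $g_k$ would then be constant along each segment. It would also survive each increment, because $|\xi^{t'}_k|\le\ell\delta<s$. This contradicts the choice of $k$.

By (10) and the absence of $\mathcal E_1$ we have $\|\hat z^0-y\|\le r/3$. So the pairs just considered satisfy $u_k,|w_k|\lesssim\kappa$ at $(\hat z^0,q^0)$. Each of them contributes $\pm((w_k)_+^2-u_k^2)/N$ to $f_{\pi_t}-f_{\pi_0}$. Replacing $q^0$ by $q^t$ changes the gradient of $f_{\pi_t}$ by at most $2nL\ell s$. Therefore (5) gives

$$\|\hat z^t-\hat z^0\|\lesssim\kappa/N+s\lesssim\nu^{-18}.$$

As $r=\nu^{-17}$, this distance is at most $r/3$. Together with (10), this shows that $\hat z^t$ and $z^t$ lie in $B(y,r)$. In particular $I_t=[x^t,z^t]$.

If $k\in Z$, the absence of $\mathcal E_4$ gives $|g_k(\cdot,q^t)|>\delta$ on the whole ball. If $k\notin Z$, then (8) and the absence of $\mathcal E_3(t)$ give $|g_k(\cdot,q^t)|>\delta$ on $[x^t,z^t]$. By (10), passing from $z^t$ to $\hat z^t$ changes $g_k$ by at most $(L+1)\nu^{-25}\le\delta/2$. In both cases $g_k(\cdot,q^t)$ has the same sign at $x^t$ and $\hat z^t$, and its absolute value at $\hat z^t$ is at least $\delta/2$. This is (7). □

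We can now prove the main result.

**Theorem 1.** *Let the scenarios be independent and identically distributed, and let A1–A3 hold. Algorithm 3 performs $O(n^2N^4)$ operations and returns a set $\pi$. There is an absolute constant $C$ such that, with probability at least*

$$1-(nL\log N)^C\,N^{-1/16}$$

*over the sample and the choices of the algorithm, the following hold.*

*a) The function $f_\pi(\cdot,\hat q)$ is strongly convex, and its minimizer $x^*$ on $R^n_+$ satisfies $x^*_i\ne[M^jx^*+q^j]_i$ for all $i$ and $j$.*

*b) The point $x^*$ is a strict local minimizer of (1). More precisely,*

$$\hat f_N(x)\ge\hat f_N(x^*)+\frac{\|x-x^*\|^2}{16nL^6},\quad x\in B(x^*,N^{-2}).$$

*c) For $0<\varepsilon<\|x^*\|/2$, a further $O(n^2L^8\log(\|x^*\|/\varepsilon))$ projected gradient iterations compute $x^*$ to accuracy $\varepsilon$.*

*Proof.* The operations were counted in Section 3. By Lemmas 1 a), 6 and 7, a uniformly random step of the ideal run fails with probability $\lesssim\nu^{-1}$. By Lemma 4 the same holds for the final step of Algorithm 3, where $q^t=\hat q$. Note that $\nu^{-1}\le N^{-1/16}$.

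Suppose that the final step succeeds. Statement a) follows from Lemma 1 b) and (7). Since $(L+1)N^{-2}<\delta/2$, (7) also gives $\pi(x,\hat q)=\pi$ on $B(x^*,N^{-2})$. By (2), $\hat f_N=f_\pi(\cdot,\hat q)$ on this set, and b) follows from strong convexity. Statement c) is the linear convergence of the projected gradient method started at $0$, with $\Gamma/\lambda\le64n^2L^8$. □

In particular, for any $p\in(0,1)$ a sample size $N\ge(nL/p)^{C'}$, with $C'$ an absolute constant, gives failure probability at most $p$. Success can be checked by solving one convex quadratic program and testing the signs of the $g_k$ at its solution.

**Remark.** That the scenarios are identically distributed was used only to obtain (4). Theorem 1 therefore also holds for arbitrary fixed matrices with $\|M^j\|\le L$ that satisfy (4), and independent vectors $q^j\sim\mathcal N(\bar q^j,\sigma^2I)$ with arbitrary centres, provided that $\sigma\ge1/(2L)$ and $E\|q^j\|^4\le L^4$.

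## 5 Concluding remarks

Theorem 1 concerns local minimizers and makes no claim about global optimality. It needs a large sample, because the argument rests on the small influence of a single scenario. It also needs A3, which excludes finite distributions and densities with jumps, such as the uniform one. We do not prove that either restriction is necessary.

The exponents were chosen to keep the proof short and are far too large for computation, so no numerical experiments are reported. Whether a comparable bound holds for the Barzilai-Borwein method of [10] is not settled here.
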